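# Finite-time distributed weighted least-squares estimation on networks with loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Marelli and Fu proved that, in a network without loops, Node $i$ can compute its part of the global weighted least-squares estimate in $\rho_i$ steps, where $\rho_i$ is its distance to the farthest node. We extend this theorem to every connected network, at the cost of an additive delay and with messages whose size does not grow with the network. We assume synchronous communication and exact arithmetic, and count only communication steps. Our first method needs $\rho_i+O(\mu)$ steps, where $\mu$ is the number of independent loops. Its schedule depends only on the topology, and a network of diameter $D$ can compute it once in $O(D+\mu)$ steps. Our second method uses coefficients computed in advance from the measurement model. It needs $\rho_i+O(\sqrt n\log n)$ steps on any connected network of $n$ nodes. We also give networks on which every method with continuous messages of bounded size needs $D+\Omega(\mu)$ and $D+\Omega(\sqrt n)$ steps. Hence, in the worst case, the first delay is optimal up to a constant factor, and the second up to a logarithmic factor.

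**Keywords:** Distributed estimation; Weighted least squares; Finite-time convergence; Sensor network; Loopy network

## 1. Introduction

In a large networked system, such as a power grid or a field of sensors that must locate themselves, each node measures quantities involving its own parameters and those of nearby nodes. The best estimate of its parameters nevertheless depends on all the measurements in the system. A distributed method has to produce this estimate by exchanging short messages between neighbors, and its speed is measured by the number of exchanges.

Methods for distributed weighted least-squares (WLS) estimation are either asymptotic or finite-time. The first group includes the preconditioned Richardson iteration of Marelli and Fu (2015), whose speed depends on a condition number. It also includes Gaussian belief propagation on loopy networks, which need not converge (Weiss & Freeman, 2001), and whose accuracy for WLS estimation is studied by Sui, Marelli, Fu, and Lu (2018). For Laplacian matrices, Forster et al. (2021) reach accuracy $\varepsilon$ in $n^{o(1)}(\sqrt n+D)\log(1/\varepsilon)$ steps on a network with $n$ nodes and diameter $D$, and prove a nearly matching lower bound. Anagnostides, Lenzen, Haeupler, Zuzic, and Gouleakis (2021) adapt this bound to the topology. These solvers need no advance knowledge of the matrix, but they are approximate and do not cover general WLS problems.

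In the second group, our starting point is Theorem 15 of Marelli and Fu (2015). It states that, on an acyclic network, Node $i$ obtains its exact estimate after $\rho_i$ steps, where $\rho_i$ is its distance to the farthest node. Each message is one vector and one matrix of the dimension of the local parameters.

Several exact methods allow loops. Extended message passing (Plarre & Kumar, 2004) and feedback message passing (Liu, Chandrasekaran, Anandkumar, & Willsky, 2012) break the loops and pass additional data, whose amount grows with the number of edges or nodes removed. If there are $\mu$ independent loops, conjugate gradients with a spanning tree preconditioner terminates after $O(\mu)$ solutions of a tree problem (Sudderth, Wainwright, & Willsky, 2004), which amounts to $O(\mu D)$ steps. Neighborhood message passing is exact when all primitive cycles are short (Cantwell & Newman, 2019). If the measurement model is known in advance, one can flood the measurements or use a polynomial filter (Segarra, Marques, & Ribeiro, 2017; Sundaram & Hadjicostis, 2008). Both take a number of steps linear in $n$ in the worst case, and we know of no earlier sublinear bound on the delay for general networks and models.

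In this paper we ask how many steps must be added to $\rho_i$ when the network has loops and the message size stays bounded. We prove three results.

1. A delay of $O(\mu)$ suffices on every connected network (Theorem 10). The schedule is prepared from the topology, and each node knows only its own part of the model. For $\mu=0$ this is the theorem of Marelli and Fu.
2. A delay of $O(\sqrt n\log n)$ suffices on every connected network if the coefficients may be computed in advance from the model (Theorem 14). This suits a system which processes many sets of measurements with one model.
3. For continuous messages of bounded size, delays of order $\mu$ and of order $\sqrt n$ are unavoidable on some networks, even if the model is known (Theorem 16).

Neither upper bound depends on the node degrees or on a condition number. A bound of $O(D+\mu)$ with an unspecified constant is easy to get by elimination along a spanning tree. The difficulty in the first result is to keep the coefficient of $\rho_i$ equal to one, because different nodes need the loops to be broken at different places. The difficulty in the second is that a general network may have both narrow bottlenecks and parts without small separators.

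The paper is arranged as follows. Section 2 states the problem. Sections 3 and 4 give the two methods, Section 5 gives the lower bound, and Section 6 concludes. The proofs are collected in the appendices.

**Notation 1.** The superscript $*$ denotes conjugate transposition, $|S|$ is the cardinality of a set $S$, and logarithms are to base 2. A *scalar* is a complex number. The constants in $O(\cdot)$ are absolute.

## 2. Problem description

There are $n\ge2$ nodes, forming a set $V$. Node $i$ has a parameter vector $x_i\in\mathbb C^{d_i}$, and we put $d=\max_i d_i$. The stacked measurements are

$$y=Ax+v,\qquad v\sim\mathcal N(0,R),\tag{1}$$

where $R$ is block diagonal.

**Assumption 2.** The columns of $A$ are linearly independent and $R$ is positive definite.

The WLS estimate is then

$$\hat x=\Psi^{-1}\alpha,\qquad \Psi=A^*R^{-1}A,\qquad \alpha=A^*R^{-1}y,\tag{2}$$

and $\Psi$ is positive definite. We write $\Psi_{i,j}$, $\alpha_i$ and $\hat x_i$ for the blocks associated with the nodes.

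**Definition 3.** Distinct nodes $i$ and $j$ are *neighbors*, and form an *edge*, if $\Psi_{i,j}\ne0$. The set of edges is $E$, and $\operatorname{dist}(i,j)$ is the least number of edges in a path from $i$ to $j$. The *radius* of Node $i$ is $\rho_i=\max_j\operatorname{dist}(i,j)$, and the *diameter* is $D=\max_i\rho_i$. The number of *independent loops* of a connected network is $\mu=|E|-n+1$.

**Assumption 4.** The network is connected and its nodes have distinct integer labels. At time 0, Node $i$ holds $\alpha_i$, $\Psi_{i,i}$, and $\Psi_{j,i}$ for each neighbor $j$. In step $t$, which runs from time $t-1$ to time $t$, each node may send one message to each neighbor. Local computation is exact and takes no time.

The initial data are those of Marelli and Fu (2015, Assumption 11). The messages of their finite-time method have at most $d^2+d$ scalars.

**Definition 5.** The *delay* of a method is the least $\delta\ge0$ such that, for every $i$ and $y$, Node $i$ outputs $\hat x_i$ at all times $t\ge\rho_i+\delta$. A method is *topology-based* if its rules depend only on the graph and the dimensions $d_i$. It is *model-based* if they may also depend on $A$ and $R$.

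Node $i$ cannot finish before time $\rho_i$ if $[\Psi^{-1}]_{i,j}\ne0$ for some node $j$ farthest from it. Thus the delay measures the time lost to the bound on the message size.

## 3. Topology-based method for WLS estimation

We divide the network into $O(\mu)$ trees, compress the data of each tree, and broadcast the results. Sections 3.1–3.3 assume that $\mu\ge1$.

### 3.1. Pieces and summaries

**Lemma 6.** *The edges can be partitioned into at most $9\mu$ trees, called pieces, with the following properties.*

1. *Each piece has two distinguished nodes, called its terminals. Its other nodes, called inner nodes, belong to no other piece.*
2. *The distance between two nodes of a piece is the same in the piece as in the network.*

The path joining the terminals of a piece is its *spine*.

The estimate (2) is the minimizer of

$$J(x)=\sum_{i\in V}\left(x_i^*\Psi_{i,i}x_i-2\operatorname{Re}\alpha_i^*x_i\right)+\sum_{\{i,j\}\in E}2\operatorname{Re}x_i^*\Psi_{i,j}x_j.\tag{3}$$

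We call the summands *terms*. Each edge term is assigned to the piece containing the edge, and each node term to one piece containing the node.

**Definition 7.** Let $\mathcal T$ be a set of terms, and let $U$ be a set of nodes such that $\mathcal T$ contains every term involving a variable $x_u$, $u\in U$. The minimum of the sum of the terms in $\mathcal T$ over these variables is a *summary* of $\mathcal T$. We say that the nodes in $U$ are *eliminated*.

The minimum exists because the quadratic part in the eliminated variables is a principal submatrix of $\Psi$. A summary is a quadratic function of the remaining variables. If it involves $r$ nodes, it is described, up to an irrelevant constant, by at most $r^2d^2+rd$ scalars. The sum of summaries of disjoint sets of terms is a summary of their union, and further nodes can then be eliminated from it.

### 3.2. Periodic broadcasting

A *stream* with period $P$ is a sequence of items released by one terminal, at most one at each of the times $0,P,2P,\dots$. The next lemma bounds the time an item loses on its way, however far it travels and however many items are released.

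**Lemma 8.** *There is a period $P=O(\mu)$ such that any $18\mu$ or fewer streams can be scheduled as follows. Each edge carries at most three items per step in each direction. An item released by terminal $s$ at time $t$ reaches each Node $i$ by time*

$$t+\operatorname{dist}(s,i)+8P.$$

*Inner nodes relay items without waiting. The schedule of the terminals depends only on the sources of the streams and on the ends and lengths of the spines.*

### 3.3. Choice of the cuts

Consider a piece with spine $a=p_0,p_1,\dots,p_\ell=b$. For $0\le j<\ell$, deleting the edge $\{p_j,p_{j+1}\}$ leaves a tree $\mathcal L_j$ containing $a$ and a tree $\mathcal R_j$ containing $b$.

The *left summary* of cut $j$ covers the terms of the piece that belong to $\mathcal L_j$, together with the term of the deleted edge. The *right summary* covers the remaining terms of the piece. In each, all inner nodes of the corresponding tree other than $p_{j+1}$ are eliminated. Each summary therefore involves at most two nodes.

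Define

$$f(j)=P\left\lceil\frac1P\max_{u\in\mathcal L_j}\operatorname{dist}(u,a)\right\rceil,\qquad g(j)=P\left\lceil\frac1P\max_{u\in\mathcal R_j}\operatorname{dist}(u,b)\right\rceil.\tag{4}$$

For each pair $(f(j),g(j))$ which is minimal in the componentwise order, select one index attaining it. Let $\mathcal J$ be the set of selected indices.

**Lemma 9.** *Both $f$ and $g$ are injective on $\mathcal J$. If Node $i$ is not an inner node of the piece, then some $j\in\mathcal J$ satisfies*

$$f(j)+\operatorname{dist}(a,i)\le\rho_i+P,\qquad g(j)+\operatorname{dist}(b,i)\le\rho_i+P.$$

### 3.4. The algorithm

If $\mu=0$, we regard the network as one piece without terminals, and omit (2) and (3) below.

---

**Algorithm 1 - topology-based WLS estimation:**

**Initialization (once per topology):** Compute the pieces, their sets $\mathcal J$, and the schedule of Lemma 8, with one stream for each of the two terminals of each piece.

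**Main loop:** The following operations run concurrently.

(1) For each edge $\{u,w\}$ of each piece, Node $u$ sends one message to Node $w$, as soon as it has received the corresponding messages from its other neighbors in the piece. The message summarizes the term of this edge and the terms of the piece on the side of $u$. All inner nodes on that side are eliminated.

(2) For each piece and each $j\in\mathcal J$, root $\mathcal L_j$ at $a$. In step $f(j)-\operatorname{dist}(u,a)+1$, each node $u\ne a$ of $\mathcal L_j$ sends a summary to its parent. It covers the subtree of $u$, the edge to the parent, and the deleted edge if $p_j$ is in the subtree. All nodes of the subtree are eliminated. The tree $\mathcal R_j$ is treated in the same way, with root $b$ and time $g(j)$, except that the deleted edge is omitted and $p_{j+1}$ is not eliminated.

(3) Terminal $a$ releases the left summary of cut $j$ at time $f(j)$, and terminal $b$ releases the right summary at time $g(j)$. These items are tagged with their piece, cut and side.

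(4) Node $i$ fixes a piece containing it, and forms a summary of that piece from the messages in (1). It waits until it has both summaries of some cut of every other piece. It adds one such pair per piece to its own summary, minimizes the sum, and outputs the component $x_i$ of the minimizer.

---

**Theorem 10.** *Under Assumptions 2 and 4, Algorithm 1 gives $\hat x_i$ at each Node $i$ for all*

$$t\ge\rho_i+c\mu,$$

*where $c$ is an absolute constant. By then Node $i$ can also compute the error covariance $[\Psi^{-1}]_{i,i}$. Each message has at most $29(d^2+d)$ scalars and $O(1)$ integer tags, which do not depend on the data. The network can carry out the initialization in $O(D+\mu)$ steps, with messages of $O(1)$ integers and no prior knowledge of the topology.*

## 4. Model-based method for WLS estimation

A mesh has a number of loops proportional to $n$, and a dense network has many more. To obtain a delay sublinear in $n$, we write $\Psi^{-1}$ as a sum of low-rank matrices, as in nested dissection (George, 1973). The ranks are the sizes of certain separators, and these may be large. However, a smallest separator is well connected through the network. Its nodes can therefore share the work of applying the corresponding matrix.

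### 4.1. Decomposition of the inverse

Let $\lambda=\lceil\sqrt n\,\rceil$. We identify a set of nodes with the subnetwork it induces.

**Definition 11.** A *separation* of $C\subseteq V$ is a partition $(U,X,W)$ of $C$, with empty parts allowed, such that no edge joins $U$ to $W$. The set $C$ is *expanding* if every separation satisfies

$$\lambda|X|\ge\min\{|U|,|W|\}.\tag{5}$$

A set $S\subseteq C$ is a *balanced separator* if every component of $C\setminus S$ has at most $|C|/2$ nodes. The least size of a balanced separator is denoted by $p(C)$.

**Lemma 12.** *There are a set $Z\subseteq V$ and a family $\mathcal C$ of nonempty expanding sets, depending only on the graph, such that:*

1. *$|Z|\le\sqrt n\log n$.*
2. *If two members of $\mathcal C$ intersect, then one is contained in the other and has at most half its size.*
3. *Let $\Phi$ be the inverse of the principal submatrix of $\Psi$ on $V\setminus Z$, padded with zeros. Then*

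$$\Phi=\sum_{C\in\mathcal C}M_C,\tag{6}$$

*where $M_C$ vanishes outside the blocks indexed by $C\times C$ and has rank at most $d\,p(C)$.*

### 4.2. Distributed multiplication by the low-rank matrices

A *packet* is a vector of at most $d$ scalars. In a *phase*, nodes form packets from the data they hold, and these packets are delivered along prescribed paths.

**Lemma 13.** *Let $C$ be a nonempty expanding set. Let $M$ be a fixed matrix, with blocks indexed by $C\times C$ and rank at most $d\,p(C)$. Then each node $i\in C$ can obtain $\sum_{j\in C}M_{i,j}\alpha_j$ in six phases, using only linear operations. In each phase the paths lie in $C$ and have length $O(\lambda\log n)$, and each node lies on*

$$O\!\left(\lambda+\sqrt{|C|}\,\log n\right)$$

*of them.*

These two lemmas give the following algorithm.

---

**Algorithm 2 - model-based WLS estimation:**

**Initialization (once per model):** Compute the decomposition (6), the paths and coefficients of Lemma 13, a schedule for each phase, and the blocks $[\Psi^{-1}]_{i,z}$ for $i\in V$ and $z\in Z$.

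**Main loop:** For each new set of measurements:

(1) Run the six phases of Lemma 13 for all $C\in\mathcal C$ together. Each Node $i$ adds its results and obtains $u_i=[\Phi\alpha]_i$.

(2) Each Node $i$ sends $u_i$ to its neighbors. Each $z\in Z$ computes

$$r_z=\alpha_z-\sum_j\Psi_{z,j}u_j.$$

(3) The vectors $r_z$, $z\in Z$, are flooded through the network.

(4) On receiving all of them, Node $i$ outputs

$$u_i+\sum_{z\in Z}[\Psi^{-1}]_{i,z}\,r_z.$$

---

**Theorem 14.** *Under Assumptions 2 and 4, the initialization of Algorithm 2 can be chosen so that each Node $i$ has $\hat x_i$ for all*

$$t\ge\rho_i+c\sqrt n\log n,$$

*where $c$ is an absolute constant. Each message has at most $d$ scalars and is linear in $y$.*

**Remark 15.** The cost of the initialization is not included in Theorem 14. The network can flood the blocks of $\Psi$ in $D+n+|E|$ steps (Lemma 18), after which every node can compute the same design. The design uses smallest separators, and we do not claim that it can be computed in polynomial time.

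## 5. Lower bound on the delay

We now show that the two delays cannot be much reduced. The construction consists of long parallel paths with a narrow shortcut. This idea is due to Peleg and Rubinovich (2000), and was developed by Das Sarma et al. (2012) for messages with a bounded number of bits. Since our messages are scalars, we replace their counting of bits by a topological argument.

**Theorem 16.** *Let $b$ and $m$ be positive integers. There is a model (1), satisfying Assumption 2 and with $d=1$, whose network is connected and planar, with*

$$\mu=8bm,\qquad n\le42bm^2,\qquad D\le2m+3,$$

*and for which the following holds. For every model-based method whose messages have at most $b$ scalars and depend continuously on $y$, there is a $y$ for which some output at time $4m-1$ differs from the WLS estimate. In particular, the delay is at least $2m-3$.*

Deleting one node makes this network acyclic. Hence $\mu$ cannot be replaced in Theorem 10 by any function of the treewidth, or of the size of a smallest feedback vertex set.

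**Corollary 17.** *Let $d=1$ and fix $b\ge58$. For each model, consider the least delay of a model-based method with continuous messages of at most $b$ scalars. Let $\delta_*(n,\mu)$ be the largest such delay over models with at most $n$ nodes and at most $\mu$ independent loops. Then*

$$c_b\min\{\mu,\sqrt n\}-5\;\le\;\delta_*(n,\mu)\;\le\;c\min\{\mu,\sqrt n\log n\},$$

*where $c_b>0$ depends only on $b$, and $c$ is absolute.*

## 6. Conclusion

The finite-time theorem of Marelli and Fu extends to all connected networks, with bounded messages and an additive delay. A schedule prepared from the topology gives a delay proportional to the number of independent loops, which is optimal in the worst case. A design prepared from the model gives a delay of $O(\sqrt n\log n)$, against a lower bound of order $\sqrt n$.

We have not removed this logarithmic gap. We also do not know whether a topology-based method can have a delay sublinear in $n$ on every network. Rounding errors and the cost of local computation have not been analyzed.

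## Appendix A. Proofs of Section 3

We use the following Chernoff bound (Mitzenmacher & Upfal, 2005, Theorem 4.4). If $Y$ is a sum of independent indicator variables and $h\ge6\,\mathbb EY$, then

$$\Pr(Y\ge h)\le2^{-h}.\tag{A.1}$$

We also use the standard bound on flooding (Topkis, 1985), whose proof we recall.

**Lemma 18.** *Suppose that items $1,\dots,k$ are held at time 0 by nodes $s_1,\dots,s_k$. In each step, let every node send to its neighbors the lowest-numbered item that it holds and has not yet sent. Then item $a$ reaches Node $i$ by time $\operatorname{dist}(s_a,i)+a-1$.*

**Proof.** Let $s_a=u_0,u_1,\dots,u_m=i$ be a shortest path. Call an item *early* if its number is at most $a$. We claim that, by time $j+t$, node $u_j$ has sent either item $a$ or at least $t$ early items.

We use induction on $j$ and $t$, the case $t=0$ being trivial. It suffices to treat the case in which, by time $j+t-1$, node $u_j$ has sent exactly $t-1$ early items and has not sent item $a$. At that time it holds either item $a$ or $t$ early items. This is clear if $j=0$, and follows from the claim for $u_{j-1}$ otherwise. So it sends a further early item in step $j+t$.

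There are only $a$ early items. Taking $t=a$ and $j=m-1$ gives the result. ∎

### A.1. Proof of Lemma 6

Delete nodes of degree one until none is left. The remaining network, called the *core*, has $\mu$ independent loops and minimum degree at least two. The deleted nodes form trees, each hanging from one core node.

Mark the core nodes having at least three neighbors in the core. If there are none, the core is a cycle, and we mark one of its nodes. The marked nodes divide the core into *chains*, which are paths or cycles whose interior nodes are unmarked. The sum of $\deg u-2$ over the core is $2\mu-2$, so at most $\max\{1,2\mu-2\}$ nodes are marked. The number of chains is the number of marked nodes plus $\mu-1$, which is at most $3\mu$.

Cut each chain of length $h\ge2$ into at most three paths of length at most $h/2$, and leave chains of length one intact. These paths are the spines. Each is a shortest path between its ends. Indeed, any other simple path between those ends must contain all the remaining edges of its chain.

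Add to each spine the trees hanging from its interior nodes. Add the trees hanging from an end to one of the spines ending there. The resulting pieces have property 1. Property 2 follows because a spine is a shortest path, and a hanging tree can be entered only through the node it hangs from. ∎

### A.2. Proof of Lemma 8

The random shifts below come from Leighton, Maggs, and Rao (1994). Consistent tie-breaking of shortest paths and greedy covering by long paths are also familiar devices; see Coppersmith and Elkin (2006) and Kogan and Parter (2022), respectively.

Put

$$N=\left\lceil\sqrt{18\mu}\right\rceil,\qquad F=6N,\qquad P=NF.$$

We first deliver the items to the terminals. Form a multigraph on the terminals, with a pair of opposite arcs for each spine. The length of an arc is that of its spine. There are at most $N^2$ arcs and at most $N^2$ streams. Distances between terminals are the same as in the network.

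*Routes.* Perturb the lengths of the spines slightly, so that shortest paths become unique and remain shortest for the original lengths. Call these directed paths *routes*. From now on, lengths are the original ones. The routes leaving a given terminal form a tree.

The arcs common to two routes form a subpath of both. To see this, suppose that $(u,u')$ precedes $(w,w')$ on a route. Then $\operatorname{dist}(u,w')>\operatorname{dist}(u',w)$. The opposite order on another route would give the opposite inequality. So common arcs appear in the same order, and by uniqueness the two routes agree between them.

*Lines.* As long as some route contains more than $N$ arcs not covered by previously selected routes, select it. Fewer than $N$ routes are selected. Assign each covered arc to the first selected route containing it. A *line* is either a maximal subpath of a selected route consisting of arcs assigned to that route, or a single uncovered arc. The lines partition the arcs.

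Every route is a concatenation of at most $3N$ subpaths of lines. Indeed, it meets each selected route in an interval, and the ends of these intervals cut it into fewer than $2N$ sections. A covered section lies in one line. The uncovered sections contain at most $N$ arcs in total.

*Frames.* For a terminal $u$ on a line, let $\pi(u)$ be its distance from the start of that line. An item traveling in *slot* $z\in\mathbb Z$ of the line is at $u$ at time $z+\pi(u)$. Items in different slots never cross an edge of the line in the same step. *Frame* $j$ consists of the slots $jF,\dots,jF+F-1$.

Fix a stream with source $s$, and consider the tree of routes leaving $s$. A *ride* is a maximal subpath of a line contained in this tree. A route leaving $s$ uses at most $3N$ rides, and enters each at its first node.

We assign a frame to each ride and a time $\theta(u)$ to each terminal, working outward from $\theta(s)=0$. A ride starting at $u$ gets the least $j$ for which $jF+\pi(u)\ge\theta(u)$. For each later terminal $w$ of that ride, set

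$$\theta(w)=(j+1)F+\pi(w).$$

Then $\theta(w)\le\theta(u)+\operatorname{dist}(u,w)+2F$. Summing along a route gives

$$\theta(w)\le\operatorname{dist}(s,w)+6P.\tag{A.2}$$

*Slots.* For each stream, choose a shift $r$ independently and uniformly from $\{0,\dots,N-1\}$. The *class* of a ride with frame $j$ is $j+r$ modulo $N$.

Fix an arc and a class. Each stream has at most one ride through the arc, and that ride has the given class with probability $1/N$. So the number of such rides is a sum of independent indicators with mean at most $N$. By (A.1), it reaches $F$ with probability at most $2^{-6N}$. Since $N^32^{-6N}<1$, we can fix the shifts so that this happens for no arc and no class.

The rides of one class on one line are intervals, and fewer than $F$ of them contain any arc. Color them with $0,\dots,F-1$ so that rides sharing an arc get different colors. This can be done greedily, in the order of their first nodes.

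An item released at time $t$ takes a ride with frame $j$ and color $\gamma$ in slot

$$t+(j+r)F+\gamma.$$

By induction along the tree, it reaches each terminal $u$ by time $t+rF+\theta(u)$, in time for every ride starting there. Different rides sharing an arc use different slots modulo $P$, because $P$ divides $t$. Different items on the same ride have different values of $t$. Hence there are no collisions. By (A.2), the item reaches each terminal $w$ by time $t+\operatorname{dist}(s,w)+7P$.

*Delivery to inner nodes.* Number the streams with distinct residues modulo $P$. Each terminal sends every item outward through all its pieces. It does so at the first time, from the arrival of the item onward, which is congruent to the number of the stream. The items of one stream arrive at distinct, congruent times. Hence a terminal starts at most one item per step, and the wait is less than $P$.

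A shortest path from $s$ to an inner node $i$ passes through a terminal of the piece of $i$. By Lemma 6, the item therefore reaches $i$ by time $t+\operatorname{dist}(s,i)+8P$. In each step and direction, an edge carries at most one item on a ride and one item from each terminal of its piece. ∎

### A.3. Proof of Lemma 9

Two distinct minimal pairs differ in both coordinates. So $f$ and $g$ are injective on $\mathcal J$.

Every path from $i$ to a node $u$ of the piece contains $a$ or $b$. Hence

$$\operatorname{dist}(i,u)=\min\{\operatorname{dist}(i,a)+\operatorname{dist}(a,u),\ \operatorname{dist}(i,b)+\operatorname{dist}(b,u)\}.$$

Let $p_l$ be the spine node nearest to $u$. By Lemma 6, the first expression minus the second equals

$$\operatorname{dist}(i,a)-\operatorname{dist}(i,b)+2l-\ell.$$

This increases with $l$, is nonpositive at $l=0$, and is nonnegative at $l=\ell$. So there is a $j_0\in\{0,\dots,\ell-1\}$ such that the minimum is attained through $a$ on $\mathcal L_{j_0}$ and through $b$ on $\mathcal R_{j_0}$.

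Since $\operatorname{dist}(i,u)\le\rho_i$, (4) gives both inequalities of the lemma for $j_0$. Some $j\in\mathcal J$ has $f(j)\le f(j_0)$ and $g(j)\le g(j_0)$, and the result follows. ∎

### A.4. Proof of Theorem 10

*Timing.* The messages in operation (1) reach Node $i$ by a time equal to its largest distance to a node of its piece. This is at most $\rho_i$, which settles the timing when $\mu=0$.

In operation (2), a node sends one step after its children, and by (4) all the step numbers are positive. So the summaries are available at their release times. By Lemma 9, each stream releases at most one item at each multiple of $P$. By Lemmas 8 and 9, Node $i$ holds both summaries of some cut of every other piece by time $\rho_i+9P$, and $P=O(\mu)$.

*Exactness.* The sum formed in operation (4) accounts for each term of (3) exactly once. Node $i$ is not eliminated in any of its summands. The sum is therefore the minimum of $J$ over a set of variables that does not include $x_i$. Its quadratic part is a Schur complement of $\Psi$, which is positive definite. Its minimizer is the corresponding part of $\hat x$. The inverse of this Schur complement is the corresponding principal submatrix of $\Psi^{-1}$, which contains $[\Psi^{-1}]_{i,i}$.

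*Message size.* In one step and one direction, an edge carries at most one summary from operation (1), and it involves at most three nodes. By the injectivity in Lemma 9, the edge carries at most two summaries from operation (2). It carries at most three from operation (3). Each of these five involves at most two nodes. The total is at most

$$9d^2+3d+5(4d^2+2d)\le29(d^2+d).$$

*Initialization.* A leader and a breadth-first tree can be found in $O(D)$ steps with messages of $O(1)$ integers (Peleg, 1990, 2000). Using this tree, the nodes learn $\mu$ and the depth of the tree, which lies between $D/2$ and $D$. They can then time the following stages.

1. Deleting leaves in parallel identifies the core in $O(D)$ steps. Each core node learns the height of the trees hanging from it.
2. A chain consists of at most three shortest paths, so its length is at most $3D$. Tokens sent along the chains measure and cut them in $O(D)$ steps.
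3. The at most $9\mu$ records giving the ends and lengths of the spines are flooded in $O(D+\mu)$ steps, by Lemma 18. Every terminal then computes the schedule of Lemma 8 by the same deterministic search.
4. Within each piece, the terminals send out distance counters, and the at most $D+1$ heights along the spine are flooded. The pieces share no edges, so this takes $O(D)$ steps. Each node then knows its position, the functions (4), and the set $\mathcal J$.

This is all the information that Algorithm 1 requires. ∎

## Appendix B. Proofs of Section 4

We use two published results.

**Lemma 19.**

(a) (Feige, Hajiaghayi, & Lee, 2008.) *Let $S$ be a set of $p\ge2$ nodes of a graph. Suppose that every separation $(U,X,W)$ satisfies $|X|\ge\min\{|S\setminus U|,|S\setminus W|\}$. Then $1/p$ units of flow can be sent simultaneously between all ordered pairs of distinct nodes of $S$, so that the total flow on the paths containing any given node is $O(\log p)$.*

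(b) (Leighton et al., 1994.) *Suppose that packets are to be sent along simple paths of length at most $h$, and each edge lies on at most $k$ of these paths. Then they can be delivered in $O(h+k)$ steps, with at most one packet crossing each edge in each step.*

Part (a) is their approximate max-flow/min-vertex-cut theorem, specialized to unit node capacities and uniform demands on $S$.

### B.1. Proof of Lemma 12

The procedure alternates nested dissection with the usual recursive removal of sparse cuts (Kannan, Vempala, & Vetta, 2004). Start with $C=V$, and treat each nonempty connected set $C$ as follows.

- If $C$ is not expanding, take a separation $(U,X,W)$ violating (5), with $|U|\le|W|$. Add $X$ to $Z$, and continue with the components of $C\setminus X$.
- If $C$ is expanding, add it to $\mathcal C$. Take a smallest balanced separator $S$, and continue with the components of $C\setminus S$.

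Since $C$ is connected, the removed set is nonempty in both cases, and the procedure stops. Property 2 holds by construction.

In the first case $|X|<|U|/\lambda$, and we charge $1/\lambda$ to each node of $U$. The size of the set containing a charged node is at least halved. So a node is charged at most $\log n$ times, and $|Z|\le n\lambda^{-1}\log n\le\sqrt n\log n$.

With $Z$ now fixed, let $\Phi(C)$ be the inverse of the principal submatrix of $\Psi$ on $C\setminus Z$, padded with zeros. It is zero if $C\subseteq Z$. For any set $C$, the matrix $\Phi(C)$ is the sum of $\Phi(C')$ over the components $C'$ of $C$.

In the first case, $\Phi(C)=\Phi(C\setminus X)$. In the second, put

$$M_C=\Phi(C)-\Phi(C\setminus S).$$

If $w$ is supported on $C\setminus(S\cup Z)$, then $\Phi(C)\Psi w=w=\Phi(C\setminus S)\Psi w$. Thus $M_C$, viewed as a matrix on $C\setminus Z$, vanishes on a subspace of codimension at most $d|S|$. Its rank is therefore at most $d\,p(C)$. Summing over the procedure gives (6). ∎

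### B.2. Proof of Lemma 13

Let $s=|C|$ and $p=p(C)$, and let $S$ be a balanced separator of size $p$. We need three lemmas. The exchange argument in the first is used by Long, Pettie, and Saranurak (2025) to build expander hierarchies.

**Lemma 20.** *We have $s\le4\lambda p$. Also, every separation $(U,X,W)$ of $C$ with $|W|\le s/2$ satisfies $|X|\ge|S\setminus U|$.*

**Proof.** The first claim is clear if $p\ge s/4$. Otherwise, the components of $C\setminus S$ have total size greater than $3s/4$, and each has size at most $s/2$. Some union of them has size between $s/4$ and $s/2$: take one component of size at least $s/4$ if there is one, and otherwise add components one at a time. The other components have total size at least $s/4$. Hence (5) gives $\lambda p\ge s/4$.

For the second claim, let $S'=(S\cap U)\cup X$. Each component of $C\setminus S'$ lies either in $W$ or in a component of $C\setminus S$. So $S'$ is a balanced separator, and $|S\cap U|+|X|\ge|S|$. ∎

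The next lemma routes packets through random intermediate nodes, as in Valiant and Brebner (1981).

**Lemma 21.** *There is a set $S_0\subseteq S$ of $\lceil p/2\rceil$ nodes, called servers, with the following property. Consider any collection of packets between servers, in which each server sends at most $h$ and receives at most $h$ packets, where $h\ge1$. The packets can be given paths in $C$ of length $O(\lambda\log n)$, so that each node lies on $O(h\log n)$ paths.*

**Proof.** The case $p=1$ is trivial. Otherwise, Lemma 19(a) applies to $S$ in $C$, by Lemma 20, because one side of any separation has at most $s/2$ nodes.

For $u\in S$, define a random path $\omega_u$ as follows. Choose $z\in S$ uniformly. Then choose a path from $u$ to $z$ with probability proportional to its flow, taking the one-node path if $z=u$. For an absolute constant $c_1\ge1$,

$$\sum_{u\in S}\Pr(w\in\omega_u)\le c_1\log n\qquad\text{for all }w\in C.\tag{B.1}$$

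Let $|\omega_u|$ be the number of nodes of the path. Summing (B.1) over $w$ and using Lemma 20 gives

$$\sum_{u\in S}\mathbb E|\omega_u|\le4c_1\lambda p\log n.$$

Let $S_0$ consist of the $\lceil p/2\rceil$ nodes with the smallest expectations. Each of these expectations is at most $8c_1\lambda\log n$.

For a packet from server $u$ to server $u'$, draw $\omega_u$ and $\omega_{u'}$ with the same $z$. Condition on both having at most $32c_1\lambda\log n$ nodes. By Markov's inequality, this event has probability at least $1/2$. Give the packet a simple path from $u$ to $u'$ in the union of the two paths. It contains $w$ with probability at most

$$2\Pr(w\in\omega_u)+2\Pr(w\in\omega_{u'}).$$

Make these choices independently for all packets. By (B.1), the expected number of paths through $w$ is at most $4c_1h\log n$. By (A.1), this number reaches $24c_1h\log n$ with probability at most $n^{-24}$. A union bound over $w$ completes the proof. ∎

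**Lemma 22.** *Let $K=32\lambda$ and $Q=\lceil8s/p\rceil$. Each node of $C$ can be joined to a server by a path in $C$ of length $O(\lambda\log n)$, so that each node lies on at most $K$ paths and at most $Q$ paths end at each server.*

**Proof.** We first show that every separation $(U,X,W)$ of $C$ satisfies

$$K|X|+Q|S_0\cap U|\ge4|U\cup X|.\tag{B.2}$$

If $|U|\le|W|$, then (5) gives $|U\cup X|\le2\lambda|X|$, which suffices. Otherwise $|W|\le s/2$. Then Lemma 20 gives $|X|\ge|S_0\setminus U|$ and $K\ge Q$. So the left side of (B.2) is at least $Q|S_0|\ge4s$.

Construct a flow network with a sink and two vertices $u^-,u^+$ for each $u\in C$. Each $u^-$ has a supply of one unit. The arcs are:

- $u^-\to u^+$, with capacity $K$ and cost 0;
- $u^+\to w^-$ for each neighbor $w\in C$ of $u$, with infinite capacity and cost 1;
- $u^+\to$ sink for each $u\in S_0$, with capacity $Q$ and cost 0.

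Let $B$ be a set of vertices which excludes the sink and is left by no arc of infinite capacity. Put $U=\{u:u^+\in B\}$ and $X=\{u\notin U:u^-\in B\}$. These sets and the rest of $C$ form a separation. By (B.2), the capacity leaving $B$ is at least the supply in $B$. So, by the max-flow/min-cut theorem, all the supply can be sent to the sink.

Take an integral flow of minimum cost which does so, and decompose it into one path for each node. These paths satisfy the two capacity bounds. It remains to bound their lengths, which we do by growing a ball in the residual network.

Fix $i\in C$, and let $B_j$ be the set of vertices reachable from $i^-$ by at most $j$ residual arcs. Suppose that $B_{j+1}$ does not contain the sink. Put

$$Y=B_{j+1}\setminus B_j,\qquad U=\{u:u^+\in B_j\},\qquad X=\{u\notin U:u^-\in B_{j+1}\}.$$

Arcs of infinite capacity are always residual. Hence $U$, $X$ and the rest of $C$ form a separation. Also, $|B_j|\le2|U\cup X|$.

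An arc carrying flow into $B_j$ has its tail in $Y$, since its reverse is residual. At most $K$ units leave any vertex. So the flow leaving $B_j$ is at most $|B_j|+K|Y|$.

On the other hand, for at least $|X|-|Y|$ nodes $u\in X$, neither $u^-$ nor $u^+$ belongs to $Y$. For these nodes, the arc $u^-\to u^+$ leaves $B_j$ and is saturated. The arcs from $S_0\cap U$ to the sink are saturated too. Therefore

$$K(|X|-|Y|)+Q|S_0\cap U|\le|B_j|+K|Y|.$$

By (B.2), this implies $2|B_j|\le|B_j|+2K|Y|$, that is,

$$|B_{j+1}|\ge\left(1+\frac1{2K}\right)|B_j|.$$

There are only $2s$ vertices other than the sink. So some residual path from $i^-$ to the sink has $O(\lambda\log n)$ arcs, and its cost is at most its number of arcs.

Follow this path, and return to $i^-$ along the reverse of the flow path of $i$. This is a closed walk in the residual network, so its cost is nonnegative by optimality. Hence the flow path of $i$ has cost $O(\lambda\log n)$. That cost is the length of the corresponding path in $C$. ∎

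**Proof of Lemma 13.** By the rank assumption, we can write

$$M_{i,j}=\sum_{l=1}^pG_{i,l}H_{l,j},\qquad G_{i,l}\in\mathbb C^{d_i\times d},\quad H_{l,j}\in\mathbb C^{d\times d_j}.$$

We first compute $\zeta_l=\sum_{j\in C}H_{l,j}\alpha_j$ for $l=1,\dots,p$.

Let $q=|S_0|$ and $k=\lceil q/\sqrt s\,\rceil$. Divide the servers into groups of between $k$ and $2k-1$ members. There are at most $\sqrt s$ groups. Within each group, divide the indices $1,\dots,p$ among the members, giving each at most $\lceil p/k\rceil\le2\sqrt s+1$ indices. Also give each index a *home* server, with at most two indices per home.

The first three phases are as follows.

1. Each node $j$ sends $\alpha_j$ to its server, along the path of Lemma 22.
2. Each server sends the vectors it has collected to the other members of its group. Since $k-1<q/\sqrt s$ and $Q\le9s/p$, a server sends and receives at most $(2k-2)Q\le18\sqrt s$ packets.
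3. For each of its indices $l$, a member sums $H_{l,j}\alpha_j$ over the nodes $j$ served by its group, and sends the sum to the home of $l$. A server sends at most $2\sqrt s+1$ packets and receives at most $2\sqrt s$. The home adds the sums and obtains $\zeta_l$.

The last three phases use the same paths in reverse.

4. The home of $l$ sends $\zeta_l$ to the member responsible for $l$ in each group.
5. For each node $i$ served by its group, a member sums $G_{i,l}\zeta_l$ over its own indices, and sends the sum to the server of $i$.
6. That server adds these sums and sends the result to $i$.

Node $i$ receives $\sum_lG_{i,l}\zeta_l=\sum_jM_{i,j}\alpha_j$. Lemma 22 gives the required bounds for phases 1 and 6. Lemma 21, with $h=18\sqrt s$, gives them for the other four. ∎

### B.3. Proof of Theorem 14

By Lemma 12, a node belongs to at most $1+\log n$ members of $\mathcal C$, and their sizes are at most $n,n/2,n/4,\dots$. Suppose that a phase of Lemma 13 is run for all members together. The number of paths through Node $i$, and hence through any edge at that node, is

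$$\sum_{C\ni i}O\!\left(\lambda+\sqrt{|C|}\log n\right)=O(\sqrt n\log n).$$

The paths have length $O(\sqrt n\log n)$. By Lemma 19(b), the six phases can be completed in $O(\sqrt n\log n)$ steps. By (6), they give $u=\Phi\alpha$.

Operation (2) takes one step. By Lemma 18, operation (3) is complete at Node $i$ within $\rho_i+|Z|\le\rho_i+\sqrt n\log n$ further steps. All schedules are fixed in advance, so each message is a single packet and needs no tag.

By the definition of $\Phi$, the vector $\alpha-\Psi u$ vanishes outside $Z$. Its block at $z\in Z$ is $r_z$. Hence the output of Node $i$ is

$$\left[u+\Psi^{-1}(\alpha-\Psi u)\right]_i=\hat x_i.\qquad∎$$

## Appendix C. Proofs of Section 5

**Proof of Theorem 16.** Take $k=8bm$ disjoint paths, each with nodes at positions $0,1,\dots,4m$. Add a hub joined to all the nodes at position $m$, and a second hub joined to all the nodes at position $3m$. Join the two hubs by an edge $e$.

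The network consists of $k+1$ parallel paths between the hubs, with further paths hanging from them. So it is planar and has $\mu=k$, and deleting a hub makes it acyclic. It has $k(4m+1)+2\le42bm^2$ nodes. Every node is within distance $m+1$ of a hub, so $D\le2m+3$.

Let $R$ be the identity, and use the following measurements:

- $x_u-x_w$, for each edge $\{u,w\}$ of the $k$ original paths;
- $\varepsilon(x_u-x_w)$, for each edge at a hub;
- $x_u$, at each hub and at each node in position $4m$.

Set the measured values at position $4m$ to a vector $\xi\in\mathbb C^k$, and set all other measured values to zero. Only the nodes in position $4m$ then have initial data depending on $\xi$.

The WLS estimates at position 0 form a vector $T_\varepsilon\xi$. For $\varepsilon=0$, the matrix $A$ has full column rank and $T_0$ is the identity. Fix $\varepsilon>0$ small enough that $T_\varepsilon$ is invertible. Then Assumption 2 holds, and the graph of $\Psi$ is the network just described.

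Let $\tau(\xi)$ list the messages sent over $e$, in both directions, during the first $4m-1$ steps. This is a continuous map into a real space of dimension at most

$$4b(4m-1)\le2k-1.$$

The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^{2k}$ to $\mathbb R^{2k-1}$ takes equal values at some pair of antipodal points. So there is a unit vector $\xi$ with $\tau(\xi)=\tau(-\xi)$.

Give the hubs positions $m$ and $3m$. Every edge other than $e$ then changes the position by at most one. Compare the executions for $\xi$ and $-\xi$. By induction on $t\le4m-1$, a node whose position is less than $4m-t$ has the same information at time $t$ in both. Thus the outputs at position 0 agree at time $4m-1$.

The correct outputs are $T_\varepsilon\xi$ and $-T_\varepsilon\xi$. In one of the two executions, the error therefore has norm at least $\|T_\varepsilon\xi\|>0$. Finally, $\rho_i+2m-4\le4m-1$ for every $i$, so the delay is at least $2m-3$. ∎

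**Proof of Corollary 17.** The upper bound follows from Theorems 10 and 14. Both methods have messages continuous in $y$. For $d=1$ these have at most 58 scalars, and the tags can be omitted because the schedule determines them.

For the lower bound, put

$$m=\left\lfloor\min\left\{\frac{\mu}{8b},\sqrt{\frac n{42b}}\right\}\right\rfloor.$$

Then $\delta_*(n,\mu)\ge2m-3$. This is trivial if $m=0$, and follows from Theorem 16 otherwise. ∎
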